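# *No direction home:* SHARP GUARANTEES FOR SLICED PARTIAL WASSERSTEIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sliced Partial Wasserstein (Sliced-PW) projects two point clouds on a line, solves partial transport there, and keeps the direction whose plan is cheapest in the ambient space. We ask how far from optimal this plan can be, and what the search over directions buys. When $k$ pairs are matched between clouds of $n\le m$ points under the $p$-Wasserstein cost, we show that one random direction loses an expected factor $\mathcal O\big(m\,n^{1-1/p}(n-k+1)^{1/p}\big)$ in any dimension. This order is exact for all sizes with $k\ge2$. In the worst case, the best direction saves at most a logarithm. For $n=m$ and a fixed transported fraction it saves only a constant: its worst ratio is $\Theta(n^2)$ for partial transport and $\Theta(n^{2-1/p})$ for full transport, where the method is known as min-SWGG. In both settings, approximating Sliced-PW better than a random direction does, by more than a constant factor, is NP-hard. Finally, we show that Sliced-PW withstands on the order of $k^{1/(2p)}$ adversarial outliers, and no more.

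## 1 INTRODUCTION

Optimal Transport (OT) gives machine learning both a distance between point clouds and a correspondence between their points. Two obstacles limit its use: every point must be matched, including outliers, and exact solvers scale poorly. Partial OT (Caffarelli & McCann, 2010) addresses the first by moving only a prescribed amount of mass. Slicing (Rabin et al., 2012) addresses the second by working with one-dimensional projections.

Chapel & Tavenard (2025) combine the two. Their PAWL algorithm solves all partial problems on the line in $\mathcal O(n\log n)$ time for $p=1$. Their Sliced-PW scheme, which follows min-SWGG (Mahey et al., 2023), evaluates the one-dimensional plans in the original space and retains the best one. Using a single direction keeps the plan sparse, with the aim of leaving outliers unmatched. They prove that Sliced-PW is at least the true partial cost, but give no bound in the other direction.

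In this paper, we determine the price of this scheme. We show that it is polynomial in the number of points and independent of the dimension. We also show that optimizing the direction barely reduces it in the worst case, and that a perfect direction is NP-hard to detect. After fixing notation, we analyze a random direction in Section 3 and build clouds on which every direction fails in Section 4. Section 5 draws the consequences for computation and robustness.

## 2 BACKGROUND ON SLICED PARTIAL TRANSPORT

Let $X$ and $Y$ be clouds of $n\le m$ points of unit mass in Euclidean space $\mathbb R^d$. Points may coincide. We fix $p\in[1,\infty)$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

### 2.1 PARTIAL WASSERSTEIN AND ITS SLICED VERSION

A *$k$-matching* $M$ is a set of $k$ disjoint pairs $(x,y)\in X\times Y$, called edges. Its cost, and its projected cost along $\theta\ne0$, are
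$$c(M)=\Big(\sum_{(x,y)\in M}\|x-y\|^p\Big)^{1/p},\qquad c_\theta(M)=\Big(\sum_{(x,y)\in M}|\langle\theta,x-y\rangle|^p\Big)^{1/p}.$$
A $k$-matching is *$\theta$-optimal* if it minimizes $c_\theta$. Choosing one such matching $M_\theta$ for each $\theta$, we set
$$\mathrm{PW}=\min_M c(M),\qquad \mathrm{SPW}=\min_{\theta\neq0}c(M_\theta).$$
The second quantity is Sliced-PW, taken to the power $1/p$. For $k=n=m$ it is min-SWGG. All our results hold for every way of breaking ties in the choice of $M_\theta$. We write
$$r=n-k,\qquad r'=m-k,\qquad q=1-\tfrac1p,\qquad \Lambda=m\,n^{q}\,(r+1)^{1/p}.$$

### 2.2 KNOWN GUARANTEES

For a given direction, $M_\theta$ can be found in near-linear time, by PAWL for $p=1$ and by Angrick et al. (2026) for every fixed integer $p$. Lifting one-dimensional plans goes back at least to Rowland et al. (2019), and Liu et al. (2025) average such plans. Mahey et al. (2023) and Tanguy et al. (2025) show that min-SWGG is exact for generic clouds once $d$ is about $2n$. Sharp comparisons between Wasserstein and sliced distances are known (see Zighem, 2026), but they concern projected costs rather than the cost of the lifted plan.

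A baseline follows from counting pairs, in the spirit of Carrière et al. (2017). By the plank theorem of Bang (1951), given $N$ unit vectors, some unit $\theta$ has inner product at least $1/N$ in absolute value with each. Applied to the $mn$ normalized differences $x-y$, this yields $\mathrm{SPW}\le mn\,\mathrm{PW}$. We know of no better general bound, no matching examples and no hardness result, even for min-SWGG.

## 3 ONE RANDOM DIRECTION

**Theorem 1.** *For all $d$ and $1\le k\le n\le m$, if $\theta$ is uniform on the unit sphere, then*
$$\mathrm{SPW}\;\le\;\mathbb E\,c(M_\theta)\;\le\;\mathbb E\sum_{(x,y)\in M_\theta}\|x-y\|\;\le\; C\,\Lambda\,\mathrm{PW}.$$

Since $\Lambda=mn\,((r+1)/n)^{1/p}$, this improves on the baseline by up to $n^{1/p}$, without any search for a direction. All proofs are given in the Appendix. This one has two steps.

### 3.1 BOUNDING PROJECTED DIAMETERS BY WEIGHTS

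Let $M^\star$ attain $\mathrm{PW}$. The union of $M^\star$ with a sliced plan splits into paths and cycles, which depend on the direction in a complicated way. A single system of weights controls all of them. For weights $w$ on $X$ and a set of points $P$, write $w(P)=\sum_{x\in P\cap X}w(x)$.

**Proposition 1.** *Let $M$ be $g$-optimal and $\tau>0$. Suppose that $b(x)\ge|\langle g,x-y\rangle|^p$ for $(x,y)\in M^\star$, and that $b(x)\ge c_g(M^\star)^p$ for each $x\in X$ unmatched by $M^\star$. Set $w(x)=2\tau+2\tau^{1-p}b(x)$. Then $|\langle g,z-z'\rangle|\le w(P)$ for all $z,z'$ in the same connected component $P$ of $M\cup M^\star$.*

### 3.2 CHARGING LONG EDGES TO A MAXIMAL FUNCTION

If a component contains a long edge, then half of its weight is far from one endpoint of that edge, yet projects close to it. We measure this as follows.

**Definition 1** (Reach $D(z)$). *Given $g$ and positive weights $w$ on $X$, the reach of a point $z$ is the largest value of $\min_{x\in A}\|x-z\|$ over nonempty sets $A\subseteq X$ such that $|\langle g,x-z\rangle|\le2w(A)$ for all $x\in A$. It is $0$ if there is no such set.*

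**Proposition 2.** *Let $\Gamma$ be a $2\times d$ standard Gaussian matrix, let $\varphi$ be independent and uniform on $[0,\pi)$, and let $g=\Gamma^\top(\cos\varphi,\sin\varphi)$. If the weights are functions of $\Gamma$, then for every fixed $z$,*
$$\mathbb E\,D(z)\le C\sum_{x\in X}\|w(x)\|_{L^6},$$
*where $C$ is an absolute constant.*

## 4 WHEN EVERY DIRECTION FAILS

**Theorem 2.** *Let $2\le k\le n\le m$.*

*(a) There are planar clouds with $\mathrm{PW}>0$ such that $c(M_\theta)\ge c\,\Lambda\,\mathrm{PW}$ for at least half of all directions.*

*(b) There are planar clouds with $\mathrm{PW}>0$ such that*
$$\mathrm{SPW}\ge c\,\max\Big\{\frac{m-k}{m},\ \frac1{\log(n-k+2)}\Big\}\,\Lambda\,\mathrm{PW}.$$
*This remains true under small perturbations of the points in the plane.*

Theorem 1 is thus sharp for a random direction at all these sizes. It is also sharp for the best direction whenever $n-k$ is bounded or a fixed fraction of $Y$ is discarded. For instance, the worst ratio of min-SWGG to the 2-Wasserstein distance is $\Theta(n^{3/2})$.

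**Definition 2** (Blocked direction). *Let the points be partitioned into clusters. A matching is* local *if no edge joins two clusters. A direction $\theta$ is* blocked *if no local $k$-matching is $\theta$-optimal. The* capacity *of a cluster is the smaller of its numbers of points from $X$ and from $Y$.*

If the clusters are at mutual distance at least $\rho$, then $c(M_\theta)\ge\rho$ in every blocked direction. We block directions with *traps*. A trap has a cluster called the *screen*, laid along a segment $[0,L]u$, and a cluster of *probes*, placed at distant *sites*. Positions are relative to the trap's own origin, so traps can be translated freely. A *twin* is a point of $X$ and a point of $Y$ at the same location.

**Definition 3** (Trigger). *A direction $\theta$ triggers a trap if $\langle\theta,u\rangle\ne0$ and $\langle\theta,z\rangle/\langle\theta,u\rangle\in[0,L)$ for some site $z$.*

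### 4.1 TRAPS MADE OF OUTLIERS

For integers $G,h\ge1$, the trap $\mathsf O(u,G,h)$ has $L=Gh$ and three clusters.

- The screen has a point of $X$ at $iu$ for each integer $0\le i<Gh$, and a point of $Y$ at each of these positions with $h\nmid i$.
- The probes are one point of $Y$ at each site.
- The *toll*, which may be placed anywhere, is a single pair with $y-x=2h^{1/p}u$.

The variant $\mathsf O'(u,h)$ has $G=1$, no toll, and one more point of $Y$ in its screen, at $hu$.

**Proposition 3.** *If $k$ is the total capacity of all clusters, then every direction that triggers a trap $\mathsf O$ or $\mathsf O'$ is blocked.*

The twins relay mass to the probe, which on the line looks cheaper than paying the toll.

### 4.2 TRAPS MADE OF INLIERS

When few points are discarded, the probes must themselves be matched. The trap $\mathsf I(u,G,h)$ has $L=2Gh$ and two clusters.

- The screen has $G$ *teeth*. For $0\le j<G$, tooth $j$ has a point of $X$ at $iu$ and a point of $Y$ at $(i+1)u$ for each integer $2hj\le i<2hj+h$.
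- For each site $z$ and $l\in\{0,1,2,3\}$, there is a probe pair $y=z-\frac{lh}2u$, $x=y+\varepsilon u$. Here $\varepsilon=1/(2Q)$, where $Q$ is the number of probe pairs of the trap.

**Proposition 4.** *If every local $k$-matching has more than $G(h-1)$ edges in the screen of a trap $\mathsf I(u,G,h)$, then every direction that triggers it is blocked.*

A probe pair points against the flow of a tooth. When their projections overlap, exchanging partners lowers the projected cost.

## 5 CONSEQUENCES FOR COMPUTATION AND ROBUSTNESS

### 5.1 SEARCHING FOR THE DIRECTION

Theorem 2 leaves room for an algorithm that approximates $\mathrm{SPW}$ well, and so succeeds whenever a good direction exists. Unless P = NP, there is none.

**Theorem 3.** *Fix a rational $s\in(0,1]$. There is $c=c(p,s)>0$ for which the following is NP-hard. Given clouds with rational coordinates, with $n=m$, $k=sn$ and $d$ part of the input, distinguish between:*

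- *$c(M_\theta)=\mathrm{PW}$ on a nonempty open set of directions;*
- *$c(M_\theta)\ge c\,\Lambda\,\mathrm{PW}$ for every direction.*

*It is also NP-hard to approximate $\mathrm{SPW}$ within a factor $c\,\Lambda$.*

By Theorem 1 and $\mathrm{PW}\le\mathrm{SPW}$, one random direction approximates $\mathrm{SPW}$ within $2C\Lambda$ with probability at least $1/2$. The two bounds match up to a constant.

### 5.2 HOW MANY OUTLIERS ARE TOLERATED

We now let an adversary choose only the outliers. Let $X_0,Y_0\subset\mathbb R^d$ be any clean clouds of $k$ points each, with $d\ge2$. Let $\Delta$ be the diameter of their union, and let
$$\gamma=k^{-1/p}\min_{\|\theta\|=1}\min_M c_\theta(M)$$
be the smallest Wasserstein distance between their normalized projections.

**Theorem 4.** *Let $r\ge6$. Over all ways of adding $r$ points to each cloud, with $k$ unchanged,*
$$c\,\gamma\,r^2\;\le\;\sup\mathrm{SPW}\;\le\;\Delta\big(k^{1/p}+C\sqrt d\,r^2\big).$$

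The normalized exact cost $k^{-1/p}\,\mathrm{PW}$ is at most $\Delta$ for any number of outliers. In contrast, for fixed $d$ and $\gamma\asymp\Delta\asymp1$, the worst value of $k^{-1/p}\,\mathrm{SPW}$ stays bounded if and only if $r=\mathcal O(k^{1/(2p)})$. The threshold is $\sqrt k$ for $p=1$ and $k^{1/4}$ for $p=2$, so the tolerated fraction of outliers tends to zero.

## 6 CONCLUSION AND PERSPECTIVES

We have shown that $\Lambda=m\,n^{1-1/p}(n-k+1)^{1/p}$ governs the worst-case quality of sliced partial plans. For equal sizes and a fixed transported fraction, it is at once the loss of a random direction, the loss of the best direction, and the threshold of approximability of Sliced-PW.

One gap remains. When $n-k\to\infty$ and $m-k=o(m)$, our bounds for the best direction differ by a factor of at most $\mathcal O(\log(n-k))$. Our results are also worst-case statements, and do not contradict the good behavior reported on real data. Finding assumptions under which the search over directions provably helps is a natural next step.

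# A APPENDIX

## A.1 PROOFS FOR SECTION 3

*Proof of Proposition 1.* Clearly $c_g(M^\star\cap P)^p\le b(P)$. We claim the same bound for $M\cap P$.

If $P$ contains a point $x\in X$ unmatched by $M^\star$, then
$$c_g(M\cap P)^p\le c_g(M)^p\le c_g(M^\star)^p\le b(x).$$
Otherwise $|M^\star\cap P|=|X\cap P|\ge|M\cap P|$. Replacing $M\cap P$ by equally many edges of $M^\star\cap P$ then gives another $k$-matching, and the claim follows from the optimality of $M$.

Every $a\ge0$ satisfies $a\le\tau+\tau^{1-p}a^p$. Since $P$ has at most $2|X\cap P|$ edges, their projected lengths sum to at most $2\tau|X\cap P|+2\tau^{1-p}b(P)=w(P)$. As $P$ is connected, this bounds its projected diameter. $\square$

*Proof of Proposition 2.* We use the Hardy–Littlewood inequality on the circle $\mathbb R/\pi\mathbb Z$. For a finite measure $\nu$ and $\lambda>0$, it states that
$$\mathbb P_\varphi\Big(\sup_{t>0}\,t^{-1}\nu\{\psi:\operatorname{dist}(\psi,\varphi)\le t\}\ge\lambda\Big)\le C|\nu|/\lambda.$$

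Points located at $z$ do not contribute to a positive reach, so we ignore them. Put $d_x=\|x-z\|$ and $\rho_x=\|\Gamma(x-z)\|$, which is almost surely positive. Condition on $\Gamma$. There are angles $\varphi_x$ such that
$$|\langle g,x-z\rangle|=\rho_x|\sin(\varphi-\varphi_x)|\ge\tfrac2\pi\,\rho_x\operatorname{dist}(\varphi,\varphi_x).$$
Fix $R>0$. For $j\in\mathbb Z$, define
$$X_j=\{x:\ d_x\ge R,\ 2^jR\le\rho_x<2^{j+1}R\},\qquad \nu_j=\sum_{x\in X_j}w(x)\delta_{\varphi_x}.$$

Suppose that a set $A$ witnesses $D(z)\ge R$. Since $\sum_j2^{-|j|/2}<6$, some $j$ satisfies $w(A\cap X_j)\ge2^{-|j|/2}w(A)/6$. For $x\in A\cap X_j$, the angle $\varphi_x$ is within $t=\pi w(A)/(2^jR)$ of $\varphi$. The maximal function of $\nu_j$ at $\varphi$ is therefore at least $2^{j-|j|/2}R/(6\pi)$. A union bound over $j$ gives
$$\mathbb P(D(z)\ge R\mid\Gamma)\le\frac CR\sum_j2^{|j|/2-j}w(X_j)\le\frac{C'}R\sum_{x:\,d_x\ge R}w(x)\Big[\Big(\frac R{\rho_x}\Big)^{1/2}+\Big(\frac R{\rho_x}\Big)^{3/2}\Big].$$
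Integrating over $R$,
$$\mathbb E[D(z)\mid\Gamma]\le C''\sum_xw(x)\big[(d_x/\rho_x)^{1/2}+(d_x/\rho_x)^{3/2}\big].$$
The ratio $\rho_x/d_x$ is the norm of a standard Gaussian vector in the plane, so its negative moments of order less than $2$ are finite. Hölder's inequality with exponents $6$ and $6/5$ concludes, because $\frac32\cdot\frac65<2$. $\square$

*Proof of Theorem 1.* Only the last inequality needs proof. If $\mathrm{PW}=0$, then $c_\theta(M_\theta)=0$, and almost surely every edge of $M_\theta$ has length zero. Assume $\mathrm{PW}>0$.

The vector $g$ of Proposition 2 is standard Gaussian, so its direction is uniform. Set $b(x)=\|\Gamma(x-y)\|^p$ for $(x,y)\in M^\star$. For each of the $r$ other points of $X$, let $b(x)$ be the sum of these $k$ values. Proposition 1 applies. By Minkowski's inequality, $\sum_x\|b(x)\|_{L^6}\lesssim(r+1)\mathrm{PW}^p$. Choosing $\tau=((r+1)/n)^{1/p}\,\mathrm{PW}$ gives
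$$\sum_x\|w(x)\|_{L^6}\lesssim n\tau=n^q(r+1)^{1/p}\,\mathrm{PW}.$$

Let $(x,y)$ be an edge of a $g$-optimal matching $M$, and let $P$ be its component. Each point of $X\cap P$ is at distance at least $\|x-y\|/2$ from $x$ or from $y$. Hence, for some $z\in\{x,y\}$, the set $A$ of points of $X\cap P$ at least that far from $z$ has $w(A)\ge w(P)/2>0$. By Proposition 1, $A$ is admissible in Definition 1, so $\|x-y\|\le2D(z)$.

Since the edges are disjoint, their total length is at most $2\sum_{z\in X\cup Y}D(z)$. Proposition 2 and $n+m\le2m$ finish the proof. $\square$

## A.2 PROOFS FOR SECTION 4

In the next two proofs we scale $\theta$ so that $\langle\theta,u\rangle=1$. We name points by their projections, write $a\to b$ for an edge from $X$ to $Y$, and call $c_\theta^p$ the *price*.

*Proof of Proposition 3.* A local $k$-matching fills every cluster to capacity. It thus has $1+G(h-1)$ edges in the trap. Their price is at least $h$: in $\mathsf O$ because of the toll, and in $\mathsf O'$ by Jensen's inequality, since the $h$ edges have mean displacement $1$.

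Let a probe project to $t\in[0,Gh)$, and put $i=h\lfloor t/h\rfloor$. Use instead the edges $l\to l+1$ for $i\le l<\lfloor t\rfloor$ and the edge $\lfloor t\rfloor\to t$, and match the other twins of the screen to themselves. This also gives $1+G(h-1)$ edges, at price at most $t-i<h$. $\square$

*Proof of Proposition 4.* Suppose that $M$ is local and $\theta$-optimal, with $G(h-1)+j$ edges in the screen, where $1\le j\le G$.

**The screen.** Compare $M$ with the matching of the $G(h-1)$ twins to themselves. Their union contains at least $j$ disjoint paths, each joining the first point of a tooth to the last point of a tooth. Such points are at least $h$ apart. Edge lengths are integers, so the price of $M$ in the screen is at least $jh$.

This price is attained by *shifting* any $j$ teeth, that is, using their edges $i\to i+1$, and matching the twins of the other teeth to themselves. We may therefore assume that $M$ has this form, for any choice of $j$ teeth.

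**The probes.** Suppose that $M$ has $Q'<Q$ edges among the probes. Replace them by $Q'+1$ probe pairs, at price at most $Q\varepsilon^p\le1/2$, and unshift one tooth, which saves $h\ge1$. The number of edges is unchanged, so this contradicts optimality. Hence all probes are matched. By Jensen's inequality, we may assume that they are matched in their own pairs.

**The exchange.** Some site projects to $2hj_0+lh/2+t$ with $0\le j_0<G$, $l\in\{0,1,2,3\}$ and $0\le t<h/2$. Choose tooth $j_0$ to be shifted, and measure positions from its start. Then $M$ contains a probe edge $t+\varepsilon\to t$, with $t+\varepsilon<h$. Put $i=\lfloor t\rfloor$.

- If $t+\varepsilon\le i+1$, replace the probe edge and $i\to i+1$ by $i\to t$ and $t+\varepsilon\to i+1$. The new edges have price less than $1$.
- Otherwise $i+2\le h$. Replace the probe edge, $i\to i+1$ and $i+1\to i+2$ by $i\to t$, $i+1\to i+1$ and $t+\varepsilon\to i+2$. The new edges have price less than $2$.

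In both cases the price decreases, a contradiction. $\square$

*Proof of Theorem 2.* We need two lemmas.

**Lemma 1** (Padding). *Adding a single point as a new cluster, or adding a twin as a new cluster and increasing $k$ by one, keeps blocked directions blocked and does not increase $\mathrm{PW}$.*

*Proof.* The claim on $\mathrm{PW}$ is clear, and a single point creates no new local matching. For a twin, suppose that $M$ is a local $\theta$-optimal $(k+1)$-matching. If it uses the twin, removing that edge leaves a local $\theta$-optimal $k$-matching of the original clouds. If it does not, all its edges have projected length zero, since any of them could be traded for the twin. Removing any edge then gives the same conclusion. $\square$

**Lemma 2** (Rows of sites). *Let $u$ be a positive multiple of a unit vector $e$, and put $\sigma=L\|u\|$. A trap with sites $j\sigma e+v$, for integers $|j|\le N$, is triggered whenever $\langle\theta,e\rangle\ne0$ and $|\langle\theta,v\rangle|\le N\sigma|\langle\theta,e\rangle|$.*

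*Proof.* Take $j=-\lfloor\langle\theta,v\rangle/(\sigma\langle\theta,e\rangle)\rfloor$. $\square$

By Lemma 1, it suffices to build examples whose parameters are at most $(k,r,r')$. Different traps, tolls and padding clusters are always placed far apart.

**First construction, for $r'\ge6$.** Put $N=\lfloor(r'-2)/4\rfloor$. If $r\ge2$, use $\mathsf O(e_1,G,h)$ and $\mathsf O(e_2,G,h)$ with
$$G=\lfloor r/2\rfloor,\qquad h=1+\Big\lfloor\frac{k-2}{2G}\Big\rfloor\ge\frac n{3r}.$$
If $r\le1$, use $\mathsf O'(e_1,h)$ and $\mathsf O'(e_2,h)$, with $G=1$ and $h=\lfloor k/2\rfloor$.

Put $\sigma=Gh$ and $R=N\sigma$. The first trap has sites $(j\sigma,R)$ and the second has sites $(R,j\sigma)$, for $|j|\le N$. Ask for as many edges as the total capacity, which is at most $k$. At most $r$ points of $X$, and exactly $4N+2\le r'$ points of $Y$, remain unmatched.

By Lemma 2, the first trap is triggered when $|\theta_2|\le|\theta_1|$, and the second when $|\theta_1|\le|\theta_2|$. Proposition 3 gives $\mathrm{SPW}\ge R$. Using the tolls and twins, or shifting both screens in the variant, shows that $\mathrm{PW}\le4h^{1/p}$. Therefore
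$$\mathrm{SPW}/\mathrm{PW}\gtrsim NGh^q\gtrsim r'n^q(r+1)^{1/p}=(r'/m)\,\Lambda.\tag{1}$$

**Second construction, for $r'\le\max(k,6)$.** Here $m\asymp n\asymp k$. If $k$ is bounded then so is $\Lambda$, and any clouds with $\mathrm{PW}>0$ will do. For large $k$, put
$$G=\min(r+1,\lfloor k/4\rfloor)\asymp r+1,\qquad h=\lfloor k/(4G)\rfloor,\qquad K=Gh\in[k/8,k/4].$$
Use the traps $\mathsf I(G^{1/p}e_1,G,h)$ and $\mathsf I(e_2,K,1)$. Their segments have lengths $\sigma_1=2KG^{1/p}$ and $\sigma_2=2K$. For an integer $N\ge4$, put $R=N\sigma_1$ and choose three families of sites.

1. The first trap has sites $(j\sigma_1,R)$ for $|j|\le N$. They trigger it when $|\theta_2|\le|\theta_1|$.
2. For each integer $0\le i<\log_2G$, it also has sites $(j\sigma_1,2^{-i}R)$ for $N\le|j|\le2N$. By the formula in the proof of Lemma 2, they trigger it when $2^i\le|\theta_2/\theta_1|\le2^{i+1}$.
3. The second trap has sites $(R,j\sigma_2)$ for $|j|\le N$. They trigger it when $|\theta_2|\ge G^{1/p}|\theta_1|$.

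Since $G^{1/p}\le G$, every direction triggers a trap. All sites have norm at least $R$, so the probes are at distance at least $R-2\sigma_1\ge R/2$ from their screen.

There are $Q_0\lesssim N\log(2G)$ probe pairs in total, so we can take $N\asymp k/\log(2G)$ with $Q_0\le k/2$. Each cloud has $2K+Q_0\le k$ points, and we ask for all but $G-1\le r$ of them to be matched. A local matching then has at least $K-G+1$ edges in each screen. This exceeds both $G(h-1)$ and $0$, so Proposition 4 applies to both traps, and $\mathrm{SPW}\ge R/2$.

To bound $\mathrm{PW}$, shift one tooth of the first screen and all teeth of the second, and match the remaining twins and the probe pairs. This gives $\mathrm{PW}^p\le3K$. Therefore
$$\mathrm{SPW}/\mathrm{PW}\gtrsim NK^qG^{1/p}\gtrsim\Lambda/\log(r+2).\tag{2}$$
If we omit the second family of sites, we can take $N\asymp k$. Then $c(M_\theta)\gtrsim\Lambda\,\mathrm{PW}$ whenever $|\theta_2|\le|\theta_1|$.

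**Conclusion.** In these examples $\mathrm{PW}>0$, since a matching of cost zero would be local and optimal in every direction. If $r'\ge\max(k,6)$, then $r'/m\ge1/2$ and (1) proves both (a) and (b). Otherwise the second construction proves (a) and the logarithmic term of (b). The other term of (b) follows from (1) if $r'\ge6$, and from (2) if $r\le r'<6$.

Finally, the gap between the best local projected cost and the best projected cost is continuous in the points and in $\theta$. When all directions are blocked it is positive on the unit circle, so it stays positive under small perturbations. $\square$

## A.3 PROOFS FOR SECTION 5

*Proof of Theorem 3.* Constants may now depend on $s$. It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be 2-colored with no monochromatic triple (Lovász, 1973). Take an instance on $v$ vertices, and let $J$ be $v(v-1)$ plus its number of triples. Let $n$ be a large constant multiple of $J$ such that $sn$ is an integer. We work in $\mathbb R^2\times\mathbb R^v$, with basis $e_1,e_2,f_1,\dots,f_v$, and write $\theta=(\theta_1,\theta_2,\xi)$.

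**Traps.** For both orderings $(e,e')$ of $(e_1,e_2)$, use $\mathsf O(e,G,1)$ with $G\asymp n$ if $s<1$, and $\mathsf I(e,1,h)$ with $h\asymp n$ if $s=1$. Let $\sigma\asymp n$ be the length of the segment, take $N\asymp n$, and put $R=N\sigma$. The sites are
$$j\sigma e+Re'+100f_1,\qquad|j|\le101N.$$

**Constraints.** For $a,b\in\mathbb R^v$, the gadget $(a,b)$ consists of two clusters, each a single pair:
$$(x,y)=(0,a),\qquad(x',y')=(a+b+Re_1,\ b+Re_1).$$
Exchanging partners creates two edges with displacements $\pm(b+Re_1)$. A $\theta$-optimal matching can therefore contain both pairs only if
$$|\langle\xi,a\rangle|\le|\langle\xi,b\rangle+R\theta_1|.\tag{3}$$
Include the gadgets $(9f_i,10f_j)$ for all $i\ne j$, and one gadget $(5(f_i+f_j+f_l),10f_i)$ for each triple $\{i,j,l\}$.

**Assembly.** Choose the constants in $G$, $h$ and $N$ small enough that padding with single points and twins gives $n$ points per cloud and total capacity $k=sn$. Call a *block* a screen together with its probes, a toll, a gadget, or a padding cluster. Translate the blocks by distinct integer multiples of $10^4R(e_1+f_1)$. Distinct clusters are now at least $R/2$ apart in their first two coordinates alone.

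Finally, multiply the last $v$ coordinates by $1/(100J)$, so that the gadget pairs have total length at most $1$. An invertible linear map only reparametrizes the directions, so we analyze projections before this scaling. All coordinates are rationals of polynomial bit length.

The best local matching has cost at most $U$, where $U\asymp1$ if $s<1$ and $U\asymp n^{1/p}$ if $s=1$. Since $R\asymp n^2$, we have $R/U\asymp\Lambda$. For large $n$ we also have $U<R/2$, so $\mathrm{PW}$ equals the best local cost.

**If there is a coloring** $\xi\in\{\pm1\}^v$, project along $\theta^0=(0,0,\xi)$. Gadget pairs have projected length $9$ or $5$, other local edges have length $0$, and edges between clusters have length at least $10$.

A $k$-matching with $j\ge1$ nonlocal edges omits at most $j$ gadget pairs, because the total capacity is $k$. Its value of $c_{\theta^0}^p$ thus exceeds that of the local matchings by at least $j(10^p-9^p)$. By continuity, all $\theta$-optimal matchings are local for $\theta$ near $\theta^0$.

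Each cluster is a single point, a single pair, or lies on a line parallel to $e_1$ or $e_2$. When $\theta_1\theta_2\ne0$, projection multiplies all distances on such a line by one positive factor. Every $\theta$-optimal matching is then a best local matching, so $c(M_\theta)=\mathrm{PW}\le U$ on a nonempty open set.

**If there is no coloring**, fix $\theta\ne0$ and put $\Theta=\max(|\theta_1|,|\theta_2|)$ and $\Xi=\|\xi\|_\infty$.

If $\Xi\le R\Theta$, then $\Theta>0$ and $|\langle\theta,Re'+100f_1\rangle|\le101N\sigma\Theta$. By Lemma 2, $\theta$ triggers the trap along the axis attaining $\Theta$. It is blocked by Proposition 3 or 4.

If $\Xi>R\Theta$, suppose that some local matching is $\theta$-optimal. It contains every gadget pair, so (3) holds for every gadget. The first family of gadgets gives $|\xi_j|\ge0.8\,\Xi$ for all $j$. Some triple is monochromatic under the signs of $\xi$, and its gadget gives $12\,\Xi\le11\,\Xi$, a contradiction.

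All directions are thus blocked, and $\mathrm{SPW}\ge R/2\gtrsim\Lambda U\ge\Lambda\,\mathrm{PW}$. The gap between $U$ and $R/2$ also proves the hardness of approximation. $\square$

*Proof of Theorem 4.* **Lower bound.** Assume $\gamma>0$, and make the clean points one cluster. Put $G=\lfloor r/2\rfloor$, $N=\lfloor(r-2)/4\rfloor$, $\sigma=G\gamma$ and $R=N\sigma$. Add the screens and probes of $\mathsf O(\gamma e_1,G,1)$ and $\mathsf O(\gamma e_2,G,1)$, with sites as in the first construction and no tolls. Pad with single points, and keep all clusters at least $R$ apart.

For every unit $\theta$, some probe projects at distance less than $\gamma$ from a screen point. This follows from Lemma 2 if $(\theta_1,\theta_2)\ne0$, and the distance is zero otherwise.

Each added cluster contains points of only one cloud. A local $k$-matching therefore matches the clean clouds, and so has an edge of projected length at least $\gamma$. Trading this edge for the pair just found lowers $c_\theta$. Hence all directions are blocked, and $\mathrm{SPW}\ge R\gtrsim\gamma r^2$.

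**Upper bound.** Let $\theta$ be uniform on the unit sphere. Edges between clean points contribute at most $\Delta k^{1/p}$ to $c(M_\theta)$.

If $M_\theta$ uses an outlier of one cloud, then a clean point of that cloud is unmatched. Any edge involving an outlier can thus be traded for an edge between clean points, so its projected length is at most $\Delta$.

Fix a clean point $o$. An outlier $z$ matched to a clean point satisfies $|\langle\theta,z-o\rangle|\le2\Delta$, and its edge has length at most $\|z-o\|+\Delta$. For every vector $a$, the standard bound on the measure of a spherical zone gives
$$\|a\|\;\mathbb P\big(|\langle\theta,a\rangle|\le2\Delta\big)\le C\sqrt d\,\Delta.$$
Apply it to the $2r$ vectors $z-o$ and to the $r^2$ differences between outliers of the two clouds. The expected total length of the edges involving outliers is then $\mathcal O(\sqrt d\,r^2\Delta)$, and some direction does at least as well as this average. $\square$
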